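\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bH}{\bm{H}}
\newcommand{\hH}{\widehat{\bm{H}}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bR}{\bm{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lr}[1]{l_{\mathrm{r}}^{\mathrm{#1}}}
\newcommand{\lc}[1]{l_{\mathrm{c}}^{\mathrm{#1}}}

\title{A Short Proof of the Target Localization Bound for Matrix Completion with Unimodal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A target that generates a separable, unimodal field can be localized from a small fraction of the field values.
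Choudhary, Kumar, Narayanan and Mitra proposed the \texttt{PAMCUR} algorithm for this task and used Lagrangian duality to bound the size of the region that it returns.
This paper proves their bound using only the triangle and Cauchy--Schwarz inequalities.
The main step is that two non-negative unimodal vectors with distant peaks have a small inner product, because every index is far from at least one of the peaks.
The proof removes two of the three conditions of the original theorem, weakens the third, and gives a bound that is never larger.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{L}{ocating} the peak of a field from few measurements is a basic task in sonar imaging, environmental sensing and other settings where samples are costly.
If the field is separable, then its values on a grid form a rank-one matrix, and the unobserved values can be estimated by matrix completion.
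The \texttt{PAMCUR} algorithm of Choudhary, Kumar, Narayanan and Mitra~\cite{ckn} then asks which peak positions are consistent with the leading singular vectors of the estimate, and returns a rectangle enclosing them.
Their main result~\cite[Theorem~2]{ckn} bounds the size of this rectangle in terms of the completion error and the spread of the field.
In this paper, we give a short and elementary proof of that result.

\subsection{Contributions and Organization}
We keep the overall plan of~\cite{ckn}: show that every unimodal vector accepted by the algorithm is correlated with the true profile, and deduce that the two peaks are close.
In~\cite{ckn}, the first part uses a joint perturbation bound for the two singular vectors (Theorem~1 there) and a calculus estimate (Lemma~1).
The second part uses a reduction to an optimization problem (Lemma~3), an explicit dual certificate (Lemma~2), and a monotonicity result that fixes a parameter of the certificate (Lemma~4).
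We need none of these five results.
For the first part, we apply one projection and expand one norm.
For the second, we add two entrywise inequalities and sum over the entries.
The point is to compare the true profile with the entrywise \emph{square} of the accepted vector, which is again unimodal and has total mass one.

Section~\ref{sec:model} gives the model, Section~\ref{sec:approach} recalls the algorithm and states the results, and Section~\ref{sec:conclusions} closes with a summary.
The whole proof is in Appendices~\ref{app:theorem}--\ref{app:witness}.
Appendices~\ref{app:signed} and~\ref{app:joint} are supplementary; they treat signed fields and the joint perturbation bound.

\subsection{Related Work}
The closest work is~\cite{ckn}, parts of which first appeared in conference papers such as~\cite{cm15}.
It builds on the theory of noisy matrix completion~\cite{cp}.
Later, Chen and Mitra~\cite{cm17,cm19} analyzed point estimators that exploit symmetry of the profile as well as unimodality, and Narayanamurthy and Mitra~\cite{nm} studied sequential sampling using ideas from multi-armed bandits.
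Those guarantees concern different estimators, and we know of no proof of the \texttt{PAMCUR} bound other than the original one.
Our ingredients are standard.
The projection step is the rank-one case of the argument behind Wedin's $\sin\theta$ theorem~\cite{wedin}, and the step after it is a form of the triangle inequality for angles.
The entrywise inequalities are instances of the fact, familiar from compressed sensing~\cite{donoho}, that the $k$th largest entry of a vector is at most $k^{-1/p}$ times its $\ell_p$-norm.
Our contribution is their combination in Lemma~\ref{lem:peaks} and its use in place of duality.
No cited result is needed in any proof below.

\subsection{Notation}
The $j$th entry of a vector $\bz\in\mathbb{R}^n$ is $\bz(j)$, and $\bz(i:j)$ consists of entries $i$ through $j$.
Inequalities and absolute values act on vectors entrywise.
We write $\ip{\cdot}{\cdot}$ for the Euclidean inner product, and a \emph{unit} vector has $\ell_2$-norm one.
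For matrices, $\norm{\cdot}_2$ is the spectral norm, which never exceeds the Frobenius norm $\norm{\cdot}_{\mathrm F}$.

\section{System Model}
\label{sec:model}
For $1\le l\le n$, let
\[
\cU_l=\{\bz\in\mathbb{R}^n : 0\le \bz(1)\le\dots\le \bz(l)\ge\dots\ge \bz(n)\ge 0\}
\]
be the set of non-negative unimodal vectors with a peak at $l$.
Ties are allowed.
As in~\cite[Theorem~2]{ckn}, the field on an $n\times n$ grid is the rank-one matrix
\begin{equation}
\bH=\sigma_0\bu_0\bv_0^{\T},\qquad \bu_0\in\cU_{\lr{0}},\quad \bv_0\in\cU_{\lc{0}},
\label{eq:model}
\end{equation}
where $\sigma_0>0$ and $\bu_0,\bv_0$ are unit vectors.
The target lies in row $\lr{0}$ and column $\lc{0}$.
The spread of the field is measured by $\rho_{\bu}=\norm{\bu_0}_1/\sqrt n$ and $\rho_{\bv}=\norm{\bv_0}_1/\sqrt n$.

\section{Sampling and Reconstruction Approach}
\label{sec:approach}

\subsection{The \texttt{PAMCUR} Algorithm}
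One pass of~\cite[Algorithm~1]{ckn} can be described as follows.
\begin{enumerate}
\item Sample entries of $\bH$ at random and apply nuclear norm matrix completion.
This gives an estimate $\hH$ and an error level $\zeta$.
\item Find the largest singular value $\sigma$ of $\hH$, with unit singular vectors satisfying $\hH\bv=\sigma\bu$ and $\hH^{\T}\bu=\sigma\bv$.
Set $c=\sqrt{1-\zeta^2/\sigma^2}$.
\item Call an index $l$ \emph{feasible} if some unit vector $\bz\in\cU_l$, called a \emph{witness} for $l$, satisfies $\ip{\bz}{\bu}\ge c$.
If no index is feasible, change the sign of $\bu$.
Return the smallest and largest feasible indices as $\lr{L}$ and $\lr{R}$.
\item Obtain $\lc{L}$ and $\lc{R}$ from $\bv$ in the same way.
\end{enumerate}
In~\cite{ckn}, the test in step~3 is written as $\ip{\bz}{\bu}\ge c\norm{\bz}_2$, with $\bz\neq\bm 0$ implicit.
We have normalized $\bz$, as the proof there does.
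Both there and here, step~1 enters the theorem only through the hypothesis that $\zeta$ bounds the reconstruction error.

\subsection{Correctness and Localization-Accuracy Trade-off}
The following theorem shows that the returned rectangle contains the target, and bounds each of its sides.

\begin{theorem}
\label{thm:main}
Let $\bH$ be as in~\eqref{eq:model}, suppose that $\norm{\bH-\hH}_2\le\zeta<\sigma/\sqrt2$, and put $\gamma=1-2\zeta^2/\sigma^2=2c^2-1>0$.
Then $\lr{L}\le\lr{0}\le\lr{R}$, $\lc{L}\le\lc{0}\le\lc{R}$, and
\begin{equation}
\lr{R}-\lr{L}<\frac{4\rho_{\bu}^2n}{\gamma^2},\qquad
\lc{R}-\lc{L}<\frac{4\rho_{\bv}^2n}{\gamma^2}.
\label{eq:sides}
\end{equation}
In particular, if $\zeta^2/\sigma^2<7/16$ and $\zeta'=4\sqrt{1-\zeta^2/\sigma^2}-3$, then
\begin{equation}
(\lc{R}-\lc{L})(\lr{R}-\lr{L})<\frac{16\rho_{\bu}^2\rho_{\bv}^2n^2}{(\zeta')^4}.
\label{eq:area}
\end{equation}
\end{theorem}

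\begin{IEEEproof}
Appendix~\ref{app:theorem}.
\end{IEEEproof}

Inequality~\eqref{eq:area} is exactly the conclusion of~\cite[Theorem~2]{ckn}.
The three conditions of that theorem compare with ours as follows.
\begin{enumerate}
\item The first is that $\norm{\bH-\hH}_{\mathrm F}\le\zeta$ with $\zeta^2/\sigma^2<7/16$.
It implies our hypothesis.
As $\zeta^2/\sigma^2$ approaches $7/16$, the bound~\eqref{eq:area} diverges, while~\eqref{eq:sides} stays finite because $\gamma$ tends to $1/8$.
\item The second is that $\rho_{\bu},\rho_{\bv}\le\zeta'/2$.
It makes the right side of~\eqref{eq:area} at most $n^2$, but is not needed for the inequality.
\item The third is that each of $\bu_0(1:\lr{L})$, $\bu_0(\lr{R}:n)$, $\bv_0(1:\lc{L})$ and $\bv_0(\lc{R}:n)$ has $\ell_1$-norm at most $\zeta'/\sqrt2$.
This condition on the output controls a tail term produced by the dual certificate.
Our argument has no such term.
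\end{enumerate}

Two lemmas make up the proof.
The first bounds the distance between two peaks in terms of an inner product, and the second bounds that inner product from below.

\begin{lemma}
\label{lem:peaks}
If $\bz\in\cU_l$ is a unit vector and $\bw\in\cU_m$, then
\[
(|l-m|+2)\,\ip{\bz}{\bw}^2\le 2\norm{\bw}_1^2 .
\]
\end{lemma}

\begin{IEEEproof}
Appendix~\ref{app:peaks}.
\end{IEEEproof}

\begin{lemma}
\label{lem:witness}
Under the hypotheses of Theorem~\ref{thm:main}, and with the sign of $\bu$ chosen as in step~3, the index $\lr{0}$ is feasible, and every witness $\bz$ for any index satisfies $\ip{\bz}{\bu_0}\ge\gamma$.
\end{lemma}

\begin{IEEEproof}
Appendix~\ref{app:witness}.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusions}
The localization bound for \texttt{PAMCUR} was derived from the entrywise decay of unimodal vectors, with no auxiliary optimization problem.
The same argument showed that the returned rectangle contains the target, and that the only condition needed beyond the field model is a spectral error bound $\zeta<\sigma/\sqrt2$.

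\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}
By Lemma~\ref{lem:witness}, the index $\lr{0}$ is feasible, so $\lr{L}\le\lr{0}\le\lr{R}$.
Let $l$ be any feasible index, with witness $\bz$.
Since $\ip{\bz}{\bu_0}\ge\gamma>0$, Lemma~\ref{lem:peaks} with $\bw=\bu_0$ gives
\[
|l-\lr{0}|<2\norm{\bu_0}_1^2/\gamma^2=2\rho_{\bu}^2n/\gamma^2 .
\]
Adding the cases $l=\lr{L}$ and $l=\lr{R}$ gives the first bound in~\eqref{eq:sides}.
The statements about columns follow by transposing $\bH$ and $\hH$.
Finally, if $\zeta^2/\sigma^2<7/16$, then $\zeta'=4c-3>0$ and $\gamma-\zeta'=2(1-c)^2\ge0$.
Multiplying the two bounds in~\eqref{eq:sides} therefore gives~\eqref{eq:area}.
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:peaks}}
\label{app:peaks}
Fix an index $j$.
The entries of $\bz$ at the $|j-l|+1$ positions from $j$ to $l$ are all at least $\bz(j)\ge0$, and likewise for $\bw$ from $j$ to $m$.
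Hence
\[
(|j-l|+1)\,\bz(j)^2\le 1,\qquad (|j-m|+1)\,\bw(j)\le\norm{\bw}_1 .
\]
Multiply the first inequality by $\bw(j)$ and the second by $\bz(j)^2$, and add.
Since $|l-m|\le|j-l|+|j-m|$, we get
\[
(|l-m|+2)\,\bz(j)^2\bw(j)\le \bw(j)+\norm{\bw}_1\,\bz(j)^2 .
\]
The right side sums over $j$ to $2\norm{\bw}_1$.
By the Cauchy--Schwarz inequality,
\[
\ip{\bz}{\bw}^2\le\norm{\bw}_1\sum_{j=1}^n \bz(j)^2\bw(j)\le\frac{2\norm{\bw}_1^2}{|l-m|+2},
\]
as claimed.
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:witness}}
\label{app:witness}
Let $\bP$ be the orthogonal projection onto $\bu_0^{\perp}$.
Since $\bP\bH=\bm 0$ and $\hH\bv=\sigma\bu$, we have $\sigma\norm{\bP\bu}_2=\norm{\bP(\hH-\bH)\bv}_2\le\zeta$.
Thus
\begin{equation}
|\ip{\bu_0}{\bu}|=\sqrt{1-\norm{\bP\bu}_2^2}\ge c .
\label{eq:angle}
\end{equation}
So $\bu_0$ is a witness for $\lr{0}$ under one of the two signs of $\bu$, and step~3 ends with a sign for which some witness exists.
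Fix that sign, let $\bz$ be any witness, and let $s\in\{-1,1\}$ be the sign of $\ip{\bu_0}{\bu}$.
Then
\[
2c\le\ip{\bz+s\bu_0}{\bu}\le\norm{\bz+s\bu_0}_2=\sqrt{2+2s\ip{\bz}{\bu_0}},
\]
so $s\ip{\bz}{\bu_0}\ge2c^2-1=\gamma>0$.
As $\bz$ and $\bu_0$ are non-negative, this forces $s=1$.
Hence $\ip{\bz}{\bu_0}\ge\gamma$, and $\lr{0}$ is feasible by~\eqref{eq:angle}.
\hfill$\blacksquare$

\section{Relaxing the Positivity Assumption}
\label{app:signed}
The argument also yields~\cite[Corollary~1]{ckn}, which is stated there without proof.

\begin{corollary}
Theorem~\ref{thm:main} remains true if~\eqref{eq:model} is weakened to $|\bu_0|\in\cU_{\lr{0}}$ and $|\bv_0|\in\cU_{\lc{0}}$, provided that steps~3 and~4 are applied to $|\bu|$ and $|\bv|$.
\end{corollary}

\begin{IEEEproof}
The proof of~\eqref{eq:angle} does not use non-negativity, so $\ip{|\bu_0|}{|\bu|}\ge|\ip{\bu_0}{\bu}|\ge c$.
The rest of the proof applies with $|\bu_0|$ and $|\bu|$ in place of $\bu_0$ and $\bu$, and similarly for the columns.
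\end{IEEEproof}

\section{The Joint Perturbation Bound}
\label{app:joint}
Our proof does not use~\cite[Theorem~1]{ckn}.
We include a short derivation of it so that both theorems of that paper are covered.

\begin{proposition}[{\cite[Theorem~1]{ckn}}]
Let $\bH=\sigma_0\bu_0\bv_0^{\T}$, where $\sigma_0>0$ and $\bu_0,\bv_0$ are any unit vectors.
Let $(\bu,\sigma,\bv)$ be as in step~2, and suppose that $\norm{\bH-\hH}_{\mathrm F}\le\zeta\le\sigma$.
With $D=(\sigma_0-\sigma)^2+\sigma^2-\zeta^2\ge0$,
\[
\ip{\bu_0}{\bu}\ip{\bv_0}{\bv}\ge\bigl(\sigma_0-\sigma+\sqrt D\bigr)/\sigma_0 .
\]
\end{proposition}

\begin{IEEEproof}
Put $\alpha=\ip{\bu_0}{\bu}$, $\beta=\ip{\bv_0}{\bv}$ and $b=\sigma-\sigma_0(1-\alpha\beta)$.
We must show that $b\ge\sqrt D$.
Let $\bR=\hH-\sigma\bu\bv^{\T}$, $r=\norm{\bR}_2$ and $a=\sigma-r\ge0$.
Since $\bR\bv=\bR^{\T}\bu=\bm0$,
\[
\bu_0^{\T}\bR\bv_0=(\bu_0-\alpha\bu)^{\T}\bR(\bv_0-\beta\bv)\le r\sqrt{(1-\alpha^2)(1-\beta^2)}\le r(1-\alpha\beta).
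\]
Expanding $\norm{\bH-\hH}_{\mathrm F}^2$ now gives
\begin{align*}
\zeta^2&\ge\sigma_0^2+\sigma^2+r^2-2\sigma_0\sigma\alpha\beta-2\sigma_0r(1-\alpha\beta)\\
&=(\sigma_0-\sigma)^2+\sigma^2+a^2-2ab .
\end{align*}
Thus $2ab\ge a^2+D\ge2a\sqrt D$, which settles the case $a>0$.
If $a=0$, then $D=0$, so $\sigma_0=\sigma$ and $b=\bu^{\T}\bH\bv\ge\sigma-\zeta\ge0=\sqrt D$.
\end{IEEEproof}

\end{document}
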